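# COMPROMISE-FREE MULTI-OBJECTIVE META-LEARNING AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-learning can be posed as a multi-objective problem with one objective for each of $m$ tasks. To keep some tasks from being sacrificed for others, Yu et al. (2023) proposed a mini-batch solver that reaches an $\epsilon$-Pareto stationary point at the rate $O(\epsilon^{-8})$, independently of $m$. However, Pareto stationarity does not limit how many tasks end up worse than they started. We add this requirement and determine its cost for smooth nonconvex losses. If a fraction $\delta$ of the tasks may become worse, $O(\epsilon^{-3}/\delta)$ task queries suffice for every $m$. This is optimal for mini-batch algorithms up to a constant factor. If no task may become worse, the complexity is $\tilde\Theta(\sqrt m\,\epsilon^{-2}+m\,\epsilon^{-1})$ over all randomized algorithms, which improves on the $O(m\epsilon^{-2})$ cost of multiple-gradient descent.

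## 1 INTRODUCTION

Meta-learning trains a shared parameter that adapts quickly to many tasks (Finn et al., 2017). Minimizing the average loss may help a few tasks at the expense of the rest. Yu et al. (2023) address this compromising phenomenon by treating every task as an objective. Their solver, SIMOL, applies mini-batches to a soft version of the improvement function. Their main result (Theorem 4.2) is an $O(\epsilon^{-8})$ rate for $\epsilon$-Pareto stationarity. It assumes, among other things, that the network producing the task weights is strongly concave.

This conclusion does not exclude compromise. Let $f_1(w)=(w-1)^2/2$, let all other losses be $w^2/2$, and start at $0$. The minimizer of $f_1$ and the minimizer of the average are both Pareto optimal, and both make $m-1$ tasks worse. Indeed, gradient descent on any single task reaches $\epsilon$-Pareto stationarity in $O(\epsilon^{-2})$ steps. The multiple-gradient descent algorithm (MGDA) does protect every task (Désidéri, 2012), but it evaluates all $m$ gradients in each step.

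We therefore ask for a Pareto stationary point together with a bound on the fraction of tasks whose loss has increased. The paper makes three contributions. (i) We replace the $O(\epsilon^{-8})$ rate by $O(\epsilon^{-3}/\delta)$, guarantee that this fraction is at most $\delta$, and need no assumption on a weighting network. (ii) We protect every task with polynomially fewer queries than MGDA. (iii) We prove matching lower bounds for both results.

Table 1: Cost of $\epsilon$-Pareto stationarity.

| method | cost | fraction made worse | lower bound |
|---|---|---|---|
| SIMOL | $O(\epsilon^{-8})$ | not controlled | |
| MGDA | $O(m\epsilon^{-2})$ | $0$ | |
| Algorithm 1 | $O(\epsilon^{-3}/\delta)$ | $\le\delta$ | $\Omega(\epsilon^{-3}/\delta)$, mini-batch algorithms |
| Algorithm 2 | $\tilde O(\sqrt m\,\epsilon^{-2}+m\epsilon^{-1})$ | $0$ | $\Omega(\sqrt m\,\epsilon^{-2}+m\epsilon^{-1})$, all algorithms |

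## 2 BACKGROUND

**Multi-Objective Meta-Learning.** For $\tau\in\{1,\dots,m\}$, let $f_\tau(w)=\mathcal L_\tau(w^*_\tau(w))$ be the loss of task $\tau$ after adaptation from $w$. We write $\mathbb E_\tau$ for the uniform average over tasks, and $w_0$ for the initial point. Throughout, we assume that for known $L,\Delta>0$ and every $\tau$,

$$\nabla f_\tau\text{ is }L\text{-Lipschitz},\qquad f_\tau(w_0)-\inf f_\tau\le\Delta. \tag{1}$$

We set $N=L\Delta/\epsilon^2$ and assume $N\ge1$.

**Definition 2.1.** *A point $w$ is $\epsilon$-Pareto stationary if $\|\sum_\tau u_\tau\nabla f_\tau(w)\|\le\epsilon$ for some probability vector $u$.*

**Definition 2.2.** *Task $\tau$ is compromised at $w$ if $f_\tau(w)>f_\tau(w_0)$. An $(\epsilon,\delta)$-solution is an $\epsilon$-Pareto stationary point at which at most $\delta m$ tasks are compromised.*

**Access to Tasks.** A *query* $(\tau,w)$ returns $f_\tau(w)$ and $\nabla f_\tau(w)$. A general algorithm may be randomized and may make arbitrary adaptive queries.

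An *$A$-pass mini-batch algorithm* obtains tasks only by drawing uniform batches, with or without replacement. It chooses the size of each batch before drawing it. It submits queries in rounds, and the queries of a round are answered together. Each draw may be used in at most $A$ rounds. The cost is the number of draws plus queries. SIMOL has $A=2$, while stochastic gradient descent and the usual variance-reduced methods have $A=1$.

**Known Upper Bounds.** MGDA finds an $(\epsilon,0)$-solution with $O(mN)$ queries (Fliege et al., 2019). Objective sampling gives an $O(\epsilon^{-4})$ rate with polynomial dependence on $m$ (Xiao et al., 2023). The best stochastic rates are of order $\epsilon^{-3}$ (Fernando et al., 2024; Chen, 2026; Zhuo et al., 2026). These last results allow noise within each objective, which we do not. However, they query all $m$ objectives in every iteration, and their guarantee is stationarity alone.

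Worst-task and tail-task objectives for meta-learning appear in Collins et al. (2020) and Wang et al. (2023). For nonconvex conditional value-at-risk (CVaR) at level $\alpha$ with smoothing $\lambda$, Jin et al. (2021) obtain $O(\alpha^{-3}\lambda^{-1}\epsilon^{-4})$.

**Known Lower Bounds.** The closest results are the $\Omega(\epsilon^{-3})$ stochastic bound of Arjevani et al. (2023) and the $\Omega(m+\sqrt m\,N)$ bound of Peng et al. (2026) for individually smooth finite sums. Both concern the gradient of one fixed average. They do not apply to Definition 2.2, where any weights $u$ may certify stationarity.

## 3 ANNEALED SOFT IMPROVEMENT (ASI)

We first normalize the problem. Put

$$h_\tau(w)=\frac{f_\tau(w_0+\sqrt{\Delta/L}\,w)-f_\tau(w_0)}{\Delta},\qquad \bar\epsilon=\frac1{120\sqrt N}.$$

It suffices to find a $(120\bar\epsilon,\delta)$-solution for the $h_\tau$, starting at $0$. To limit the influence of badly compromised tasks, we work with

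$$\ell_\tau=\kappa(h_\tau),\qquad \kappa(h)=\begin{cases}h,&h\le0,\\ 2\sqrt{1+h}-2,&h>0.\end{cases}$$

The improvement function relative to the initial point is $\max_\tau\ell_\tau(w)$. Both algorithms soften this maximum with a temperature $s$. The temperature starts small and *doubles* once the progress made can absorb the additional smoothing error. All proofs are deferred to Appendix A.

### 3.1 SOFT IMPROVEMENT WITH CAPPED WEIGHTS

Let $0<\delta\le1/5$ and $\alpha=\delta/2$. For $y=(w,a)$ with $a\in\mathbb R$, define

$$\phi_\tau(y)=-a+\max_{0\le r\le1/\alpha}\Big\{r\,(\ell_\tau(w)+a)-\frac{s\alpha}2r^2\Big\},\qquad \Phi_s=\mathbb E_\tau\phi_\tau. \tag{2}$$

This is a smoothing of the CVaR formula of Rockafellar & Uryasev (2000). The maximizer is

$$r_\tau(y)=\alpha^{-1}\min\{1,(z_\tau)_+\},\qquad z_\tau=(\ell_\tau(w)+a)/s.$$

This explicit weight takes the place of SIMOL's network. With $R=\mathbb E_\tau r_\tau$,

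$$\nabla\Phi_s=\big(\mathbb E_\tau[r_\tau\nabla\ell_\tau],\ R-1\big). \tag{3}$$

**Lemma 3.1.** *Let $0<s\le1$ and $\eta=s\alpha/10$.*

*(a) Each $\ell_\tau$ is $2$-smooth, with $\ell_\tau\ge-1$ and $\|\nabla\ell_\tau\|^2\le2$.*

*(b) $\Phi_s\ge\max\{-a,\,-1-s/2\}$ and $\Phi_{2s}\le\Phi_s$.*

*(c) Each $\phi_\tau$ is $1/(2\eta)$-smooth. Moreover, $D_\tau=\nabla\phi_\tau(y+d)-\nabla\phi_\tau(y)$ satisfies*

$$\eta\|D_\tau\|^2\le\langle D_\tau,d\rangle+4\big(r_\tau(y)+r_\tau(y+d)\big)\|d\|^2. \tag{4}$$

Inequality (4) says that the large curvature caused by a low temperature is convex curvature. This makes the low-temperature phases cheap, so that no logarithm appears in the total cost.

We estimate gradients by the SARAH recursion (Nguyen et al., 2017), with random refreshes as in Li et al. (2020) and Li et al. (2021). At temperature $s$, set

$$p=10^{-5}s^{1/4},\quad b=\frac{\sqrt s}{p\bar\epsilon},\quad n=\frac1{p\alpha\bar\epsilon^2},\quad M=\Big\lceil\frac{10}{\alpha\bar\epsilon^2}\Big\rceil,$$

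$$\Gamma=\frac{pb}{\eta},\qquad c_t=\min\{t+1,\Gamma\},\qquad\theta_t=\Big(\frac M{t+1}\Big)^{1/3}.$$

For $\bar\epsilon^2\le s\le1$, we have $b\ge1/p$, $\Gamma\ge2$ and $M\le11/(\alpha\bar\epsilon^2)\le n$. Every batch below is fresh and is drawn with replacement.

---

**Algorithm 1:** ASI with mini-batches.

Start at $y_0=(0,0)$. For $s=\bar\epsilon^2,2\bar\epsilon^2,4\bar\epsilon^2,\dots$ with $s\le1$, run the following *phase*. Let $v_0$ be the average of $\nabla\phi_\tau(y_0)$ over $\lceil n\rceil$ tasks. For $t=0,\dots,M-1$:

1. Set $y_{t+1}=y_t-\eta v_t$.
2. If $\sum_{k\le t}\|v_k\|^2>180/\alpha$, start the next phase at $y_{t+1}$.
3. If $t=M-1$, pick $(w,a)$ uniformly from $y_0,\dots,y_{M-1}$. Return $0$ if this is the first phase, and $w$ otherwise.
4. With probability $2/c_{t+1}$, let $v_{t+1}$ be the average of $\nabla\phi_\tau(y_{t+1})$ over $\lceil n/\theta_t\rceil$ tasks (*refresh*). Otherwise, let $v_{t+1}$ be $v_t$ plus the average of $\nabla\phi_\tau(y_{t+1})-\nabla\phi_\tau(y_t)$ over $\lceil b(1+\|v_t\|^2)\rceil$ tasks (*correction*).

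---

### 3.2 PROTECTING EVERY TASK

For $\delta=0$ we use $S_s(w)=s\log\sum_\tau e^{\ell_\tau(w)/s}$, with weights $\pi_\tau(w)\propto e^{\ell_\tau(w)/s}$. For an anchor $\bar w$, put

$$G_\tau(w)=e^{(\ell_\tau(w)-\ell_\tau(\bar w))/s}\,\nabla\ell_\tau(w).$$

Then

$$\mathbb E_{\tau\sim\pi(\bar w)}G_\tau(w)=e^{(S_s(w)-S_s(\bar w))/s}\,\nabla S_s(w). \tag{5}$$

This sampling device is due to Carmon et al. (2021), who used it for convex losses. We combine it with annealing and with the normalized steps of SPIDER (Fang et al., 2018). Let $\Lambda=\log(m/\bar\epsilon)$ and $k=\lfloor\min\{\sqrt m,1/\bar\epsilon\}\rfloor$.

---

**Algorithm 2:** ASI with importance sampling.

Start at $w=0$ with $s=\bar\epsilon^2/\Lambda$. While $s\le1$, run a phase of $\lceil8\Lambda/\bar\epsilon^2\rceil$ iterations and then double $s$. An iteration is as follows.

1. At iterations $0,k,2k,\dots$ of the phase, set $\bar w=w$, query all tasks, and set $v=\nabla S_s(w)$. At other iterations, add to $v$ the average of $G_\tau(w)-G_\tau(w_{\rm prev})$ over $\lceil100k\Lambda\rceil$ independent draws from $\pi(\bar w)$.
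2. If $\|v\|\le4\bar\epsilon$, return $0$ if this is the first phase, and $w$ otherwise.
3. Set $w_{\rm prev}=w$ and $w\leftarrow w-\frac{s\bar\epsilon}4\,v/\|v\|$.

---

## 4 CONVERGENCE ANALYSIS

Consider a phase of Algorithm 1. Let $\nu$ be its last iteration, and let $e_t=v_t-\nabla\Phi_s(y_t)$.

**Lemma 4.1.** *For any starting point of the phase, $\mathbb E\sum_{t\le\nu}\|e_t\|^2\le11000\,p/\alpha$. The expected cost of the phase is $O\big(s^{1/4}/(\alpha\bar\epsilon^3)\big)$.*

Both bounds form geometric series over the phases. This leads to the main result.

**Theorem 4.2.** *Assume (1), and let $0<\delta\le1/5$. With probability at least $2/3$, Algorithm 1 returns an $(\epsilon,\delta)$-solution within a cost of*

$$O\!\left(\frac{(L\Delta)^{3/2}}{\delta\,\epsilon^3}\right).$$

*The implied constant is absolute. Stationarity is certified by weights with $u_\tau\le12/(\delta m)$ for all $\tau$.*

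The smoothness in (1) is also assumed by Yu et al. (2023). The gap bound holds for nonnegative losses that are bounded at $w_0$, and their Lemma C.10 likewise uses bounded losses. We do not need their assumptions on the weighting network or their first-order approximation. The cap on $u$ shows that the certificate involves at least $\delta m/12$ tasks.

**Theorem 4.3.** *Assume (1). With probability at least $2/3$, Algorithm 2 returns an $(\epsilon,0)$-solution. The number of queries is*

$$O\!\left(\Big(\frac{\sqrt m\,L\Delta}{\epsilon^2}+\frac{m\sqrt{L\Delta}}{\epsilon}\Big)\log^3(2mN)\right).$$

Up to logarithms, this saves a factor $\sqrt{\min\{m,N\}}$ over MGDA.

**Corollary 4.3.1.** *(a) Suppose $\mathcal L_\tau\ge0$, $\|\nabla\mathcal L_\tau\|\le B$, and the gradient and Hessian of $\mathcal L_\tau$ are $L_1$- and $L_2$-Lipschitz. Then both theorems apply to MAML, where $w_\tau^*(w)=w-\beta\nabla\mathcal L_\tau(w)$, with $L=L_1(1+\beta L_1)^2+\beta L_2B$ and any $\Delta\ge\max_\tau f_\tau(w_0)$.*

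*(b) If every $f_\tau$ is $\mu$-strongly convex, no point improves on an $(\epsilon,\delta)$-solution by more than $\epsilon^2/(2\mu)$ in all tasks.*

## 5 LOWER BOUNDS

**Theorem 5.1.** *There are absolute constants $c,N_0>0$ such that the following holds for $N\ge N_0$. Consider an algorithm with a fixed budget that returns an $(\epsilon,\delta)$-solution with probability at least $2/3$ on every $m$-task instance satisfying (1), in every dimension.*

*(a) If $0<\delta\le1/5$ and $m\ge N/\delta$, the budget is at least $cN^{3/2}$. For an $A$-pass mini-batch algorithm, it is also at least $cN^{3/2}/(A\delta)$.*

*(b) If $\delta=0$ and $m\ge2$, the budget is at least $c(\sqrt m\,N+m\sqrt N)$.*

Thus Theorem 4.2 is optimal in $L,\Delta,\epsilon$ and $\delta$ jointly, in the class of algorithms that contains SIMOL. For constant $\delta$, it is optimal among all algorithms.

The main difficulty is to exclude *every* weight vector $u$. We introduce auxiliary variables that force any certificate at an admissible point to spread its weight over many tasks. We then build a chain whose task-specific gradients rotate with constant inner products. The rotation creates no stationary point for any such weights.

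## 6 CONCLUSION

We strengthened the guarantee of multi-objective meta-learning so that it controls the compromised tasks, and we found the cost of doing so. The cost is $\Theta(\epsilon^{-3}/\delta)$ with mini-batches, and $\tilde\Theta(\sqrt m\,\epsilon^{-2}+m\epsilon^{-1})$ when every task is protected. The study is theoretical, and the constants are not tuned. We leave open whether unlimited reuse of sampled tasks improves the factor $1/\delta$, and whether the logarithms in Theorem 4.3 can be removed.

## A PROOFS

Hessian bounds for functions with locally Lipschitz gradients are meant almost everywhere.

### A.1 PROOF OF LEMMA 3.1

(a) The function $h=h_\tau$ is $1$-smooth and at least $-1$, so $\|\nabla h\|^2\le2(1+h)$. Since $\kappa'(h)=(1+h_+)^{-1/2}$, we get $\|\nabla\ell_\tau\|^2\le2$. The Hessian $\kappa'\nabla^2h+\kappa''\nabla h\nabla h^\top$ has norm at most $2$, because $\kappa''=0$ for $h<0$ and $|\kappa''|=\frac12(1+h)^{-3/2}$ for $h>0$.

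(b) Take $r=0$ and $r=1$ in (2). The expression in braces is nonincreasing in $s$.

(c) Let $J=(\nabla\ell_\tau,1)$, and let primes denote values at $y+d$. Then

$$D_\tau=(r'-r)J'+r(J'-J).$$

We have $\|J'\|^2\le3$, $\|J'-J\|\le2\|d\|$ and $|r'-r|\le\sqrt3\|d\|/(s\alpha)$. Hence $\|D_\tau\|\le5\|d\|/(s\alpha)=\|d\|/(2\eta)$.

Next, $|\langle J',d\rangle-s(z'-z)|\le\|d\|^2$ and $(r'-r)(z'-z)\ge\alpha(r'-r)^2$. Therefore

$$\langle D_\tau,d\rangle\ge s\alpha(r'-r)^2-3(r+r')\|d\|^2.$$

On the other hand,

$$\eta\|D_\tau\|^2\le\eta\big(6(r'-r)^2+8r^2\|d\|^2\big)\le s\alpha(r'-r)^2+r\|d\|^2.$$

These two inequalities give (4). $\square$

### A.2 PROOF OF LEMMA 4.1

Write $g_t=\nabla\Phi_s(y_t)$ and $R_t=R(y_t)$, and set

$$X_t=\|e_t\|^2+\|v_t\|^2,\qquad W_t=\|e_t\|^2+b^{-1}\log(1+\|v_t\|^2).$$

Paying for variance with the decrease of $\|v_t\|^2$ is an idea from the convex analysis of Nguyen et al. (2017). Here the logarithm and the adaptive batch size also absorb large values of $R_t$.

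Lemma 3.1(c) gives $\|g_{t+1}-g_t\|\le\|v_t\|/2$. Together with (3), this yields

$$\|g_t\|,\|g_{t+1}\|\le2\sqrt{X_t},\qquad R_t,R_{t+1}\le1+2\sqrt{X_t}. \tag{6}$$

Condition on the history up to $v_t$. This determines whether $t<\nu$, and we assume that it is so.

*Correction.* Let $d=-\eta v_t$ and $V=\mathbb E_\tau\|D_\tau\|^2$. Averaging (4) gives

$$\langle\mathbb E_\tau D_\tau,v_t\rangle\le-V+4\eta(R_t+R_{t+1})\|v_t\|^2.$$

Since $\mathbb E\|v_{t+1}-v_t\|^2\le V$, it follows that

$$\mathbb E\|v_{t+1}\|^2\le\|v_t\|^2-V+8\eta(R_t+R_{t+1})\|v_t\|^2.$$

The batch size gives

$$\mathbb E\|e_{t+1}\|^2\le\|e_t\|^2+\frac V{b(1+\|v_t\|^2)}.$$

Bound the logarithm by its tangent at $\|v_t\|^2$. The terms in $V$ cancel, leaving

$$\mathbb EW_{t+1}\le W_t+\frac{8\eta}b\,\frac{(R_t+R_{t+1})\|v_t\|^2}{1+\|v_t\|^2}\le W_t+\frac{32\eta}bX_t.$$

In the last step, (6) bounds the second fraction by $2\|v_t\|^2+2\sqrt{X_t}\|v_t\|\le4X_t$.

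*Refresh.* One sampled gradient has variance at most $3\mathbb E_\tau r_\tau^2\le3R_{t+1}/\alpha$. By (6) and $\theta_t\ge1$,

$$\mathbb E\|e_{t+1}\|^2\le3p\bar\epsilon^2\theta_t(1+2\sqrt{X_t})\le6p\bar\epsilon^2\theta_t^2+3pX_t.$$

Using $\log(1+x)\le x$ and $1/b\le p\le1$, we get

$$\mathbb EW_{t+1}\le2\mathbb E\|e_{t+1}\|^2+p\|g_{t+1}\|^2\le12p\bar\epsilon^2\theta_t^2+10pX_t.$$

*Summation.* Mix the two cases, using $c_{t+1}-2\le c_t-1$ and $c_{t+1}\eta/b\le p$:

$$c_{t+1}\mathbb EW_{t+1}\le(c_t-1)W_t+52pX_t+24p\bar\epsilon^2\theta_t^2.$$

Multiply by $\mathbf 1\{t<\nu\}$, take expectations and sum. Since $c_0=1$ and $\sum_{t<M}\theta_t^2\le3M$,

$$\mathbb E\sum_{t=1}^{\nu}W_t\le52p\,\mathbb E\sum_{t<\nu}X_t+\frac{792p}\alpha.$$

Step 2 ensures $\sum_{t<\nu}\|v_t\|^2\le180/\alpha$. Also, $\mathbb E\|e_0\|^2\le3/(\alpha^2n)\le3p/\alpha$. The finite quantity $\mathcal E=\mathbb E\sum_{t\le\nu}\|e_t\|^2$ therefore satisfies

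$$\mathcal E\le52p\,\mathcal E+10155\,p/\alpha.$$

This proves the first claim.

*Cost.* The corrections use at most $2b(M+180/\alpha)=O(bM)$ draws. The expected number of draws in refreshes is at most

$$\sum_{t<M}\Big(\frac2{t+2}+\frac2\Gamma\Big)\frac{2n}{\theta_t}\le12n+\frac{4nM}\Gamma.$$

Since $\sqrt s\ge\bar\epsilon$, each of $bM$, $n$ and $nM/\Gamma$ is $O(\sqrt s/(p\alpha\bar\epsilon^3))$. Each draw is queried at most twice, and the claim follows from $p=10^{-5}s^{1/4}$. $\square$

### A.3 PROOF OF THEOREM 4.2

Over the temperatures used, $\sum_ss^{1/4}\le(1-2^{-1/4})^{-1}<6.3$. By Lemma 4.1 and Markov's inequality, the total cost is $O(1/(\alpha\bar\epsilon^3))$ except with probability $0.1$. Likewise, except with probability $0.07$, every executed phase satisfies

$$\sum_{t\le\nu}\|e_t\|^2\le10/\alpha. \tag{7}$$

Assume (7). By smoothness,

$$\Phi_s(y_{t+1})\le\Phi_s(y_t)-\eta\langle g_t,v_t\rangle+\frac\eta4\|v_t\|^2\le\Phi_s(y_t)-\frac\eta4\|v_t\|^2+\frac\eta2\|e_t\|^2.$$

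Within a phase, $\Phi_s$ thus never exceeds its starting value by more than $s/2$. A phase that ends in Step 2 lowers it by at least $4s$.

The first phase starts at value $0$. By Lemma 3.1(b) and induction, every later phase starts with $\Phi_s\le-2s$. Ending in Step 2 requires $-1-s/2\le-4s$, that is, $s\le2/7$. Hence some phase returns in Step 3.

In that phase, $\sum_{t<M}\|g_t\|^2\le2(180+10)/\alpha\le38M\bar\epsilon^2$. Except with probability $0.1$, the selected point $(w,a)$ has $\|\nabla\Phi_s\|\le20\bar\epsilon$. By (3),

$$\|\mathbb E_\tau[r_\tau\nabla\ell_\tau(w)]\|\le20\bar\epsilon,\qquad\tfrac12\le R\le\tfrac32. \tag{8}$$

The three failure probabilities sum to less than $1/3$.

*Return in the first phase.* Here $\|w\|\le\eta\sqrt{180M/\alpha}\le5\bar\epsilon$. Take $u_\tau=r_\tau/(mR)\le4/(\delta m)$. Since $\nabla\ell_\tau(0)=\nabla h_\tau(0)$, (8) and smoothness give $\|\sum_\tau u_\tau\nabla h_\tau(0)\|\le50\bar\epsilon$. No task is compromised at $0$.

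*Return in a later phase.* Here $-a\le\Phi_s\le-3s/2$. A compromised task has $z_\tau>1$, and hence $r_\tau=1/\alpha$. The fraction of such tasks is at most $\alpha R<\delta$.

It remains to pass from $\ell_\tau$ to $h_\tau$. Since $R<1/\alpha$, some task has $z_\tau<1$, which forces $a<2$. The maximum in (2) is always nonnegative. When $\ell_\tau>0$, it equals $(\ell_\tau+a-s/2)/\alpha\ge r_\tau\ell_\tau$. Thus

$$\mathbb E_\tau[r_\tau(\ell_\tau)_+]\le\Phi_s+a\le2.$$

Put $Z=\mathbb E_\tau[r_\tau\kappa'(h_\tau)]$. As $1/\kappa'(h_\tau)=1+(\ell_\tau)_+/2$, the Cauchy–Schwarz inequality gives $R^2\le Z(R+1)$. So $Z\ge1/6$. The weights $u_\tau=r_\tau\kappa'(h_\tau)/(mZ)$ are at most $12/(\delta m)$, and (8) gives $\|\sum_\tau u_\tau\nabla h_\tau(w)\|\le120\bar\epsilon$. $\square$

### A.4 PROOFS OF THEOREM 4.3 AND COROLLARY 4.3.1

For $s\le1$, the function $S_s$ is smooth with constant $2+2/s\le4/s$. Also $S_s\ge\max_\tau\ell_\tau\ge-1$, and Cauchy–Schwarz gives $S_{2s}\le S_s+s\log m$.

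The iterates stay within $s/4$ of their anchor. On this ball, the exponential factors in $G_\tau$ and in (5) lie in $[2/3,3/2]$, and $G_\tau$ is $6/s$-Lipschitz. Let $b'=\lceil100k\Lambda\rceil$. The difference between $v$ and (5) is then a sum of at most $kb'$ martingale differences, each of norm at most $3\bar\epsilon/b'$.

A sum of $j$ Hilbert-space martingale differences of norm at most $B$ has norm above $x$ with probability at most $2e^{-x^2/(2jB^2)}$ (Pinelis, 1994, Theorem 3.5). So the error exceeds $\bar\epsilon$ with probability at most $2e^{-b'/(18k)}\le2e^{-5\Lambda}$.

There are at most $5\Lambda$ phases, and hence at most $45\Lambda^2/\bar\epsilon^2\le45e^{3\Lambda}$ iterations. Since $e^\Lambda\ge120$, all errors are at most $\bar\epsilon$ with probability above $2/3$. Assume this.

If $\|v\|\le4\bar\epsilon$, then $\|\nabla S_s\|\le8\bar\epsilon$. Otherwise $\langle\nabla S_s,v/\|v\|\rangle\ge2\bar\epsilon$, and the step lowers $S_s$ by at least $s\bar\epsilon^2(\frac12-\frac18)\ge s\bar\epsilon^2/4$. A complete phase thus lowers $S_s$ by at least $2s\Lambda$.

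The first phase starts at $s\log m$. By induction, $S_s\le0$ throughout all later phases. Such a phase can be completed only if $2s\Lambda\le1$, so the algorithm returns at some $s\le1$.

If it returns after the first phase, all $\ell_\tau(w)\le0$. No task is compromised, $\nabla\ell_\tau(w)=\nabla h_\tau(w)$, and $\pi(w)$ certifies $8\bar\epsilon$-stationarity. If it returns in the first phase, then $\|w\|\le9\bar\epsilon/4$, and $\pi(w)$ certifies $13\bar\epsilon$-stationarity of $0$.

The query count is $O(\Lambda^2\bar\epsilon^{-2}(m/k+k\Lambda))$. Since $m/k\le2(\sqrt m+m\bar\epsilon)$ and $k\le\sqrt m$, the theorem follows. $\square$

For part (a) of the corollary, apply the product rule for Lipschitz constants to $\nabla f_\tau(w)=(I-\beta\nabla^2\mathcal L_\tau(w))\nabla\mathcal L_\tau(w_\tau^*(w))$, as in Fallah et al. (2020). For part (b), the function $\sum_\tau u_\tau f_\tau$ is $\mu$-strongly convex and has gradient norm at most $\epsilon$ at the solution. Its value there is within $\epsilon^2/(2\mu)$ of its minimum. $\square$

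### A.5 PROOF OF THEOREM 5.1

Auxiliary symbols in this section are independent of those used above. Randomly rotated chains with bounded inputs come from Carmon et al. (2020). Hiding each link in a single task, as our second family does, follows Carmon et al. (2021).

**Ingredients.** Fix a smooth $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0\le\sigma'\le2$. The letter $C$ denotes constants that depend only on $\sigma$. Take integers $K\ge1$ and $T\ge2$, and a small absolute constant $c_0\le1/100$ fixed below. Set

$$\gamma=c_0/\sqrt K,\qquad\epsilon_0=\gamma/200,\qquad D=1+4\gamma T.$$

Define $q,p:\mathbb R\to\mathbb R$ by $q(0)=0$, $p(-\infty)=0$ and

$$q'(t)=-\gamma\,\sigma(|t|/\gamma-1)\,(1-\sigma(t-2)),\qquad p'(t)=\gamma\,(1-\sigma(|t|/\gamma-1)).$$

Then $q=0$ on $[-\gamma,\gamma]$, $q\ge-3\gamma$, $0\le p\le4\gamma^2$ and $|q''|,|p''|\le C$. Moreover,

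$$q'(t)-p'(t)=-\gamma\quad(t\le2),\qquad p'(t)=0\quad(|t|\ge2\gamma). \tag{9}$$

For $x\in\mathbb R^K$, put

$$\mathsf d(x)=4\sqrt K\,\big\|\big(\tfrac1{4K}\mathbf 1-x\big)_+\big\|,\qquad G(x)=1-\sigma(20\,\mathsf d(x)-15).$$

Thus $G=1$ when $\mathsf d\le3/4$, and $G=0$ when $\mathsf d\ge4/5$. The function $\mathsf d/(4\sqrt K)$ is the distance to a convex set, and it is at least $3/(16\sqrt K)$ wherever $G$ varies. Hence $\|\nabla G\|\le C\sqrt K$ and $\|\nabla^2G\|\le CK$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^K)^T$ and $t\in\mathbb R^T$, let

$$Q(x,t)=\sum_{j=1}^T\big[q(t_j)-G(x_j)p(t_j)\big]\ \ge-4\gamma T.$$

Its Hessian is block diagonal, with norm at most $C(1+\gamma\sqrt K+\gamma^2K)\le C$. Also, $\|\nabla_{x_j}Q\|\le C\gamma^2\sqrt K$. Since $\mathsf d(0)=1$, this gradient vanishes unless $\|x_j\|\ge1/(20\sqrt K)$. We can therefore fix $c_0$ so that

$$\|\nabla_{x_j}Q\|\le\min\{\gamma/50,\ \|x_j\|/22\}. \tag{10}$$

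**A rotating unit vector.** Let $\vartheta_j=\frac\pi2\sigma(t_j-1)$ for $j<T$, and $\vartheta_T=0$. Define the unit vector $g(t)\in\mathbb R^T$ by

$$g_j(t)=\cos\vartheta_j\prod_{l<j}\sin\vartheta_l.$$

We claim that its first two derivatives are bounded independently of $T$. In these spherical coordinates, $\partial g/\partial\vartheta_l=(\prod_{i<l}\sin\vartheta_i)\,n_l$. The vectors $n_l$ are orthonormal, and $n_l$ depends only on $\vartheta_l,\vartheta_{l+1},\dots$. So the Jacobian in the angles has norm at most $1$.

For a unit vector $X$, the Hessian of $\langle g,X\rangle$ in the angles has diagonal entries of size at most $1$. Its entry for $k<l$ is

$$\cos\vartheta_k\prod_{i<l,\,i\ne k}\sin\vartheta_i\;\langle n_l,X\rangle.$$

The sum $\sum_{k<l}\cos^2\vartheta_k\prod_{i<l,\,i\ne k}\sin^2\vartheta_i$ is the probability that exactly one of several independent events occurs. The squares of these entries therefore sum to at most $\sum_l\langle n_l,X\rangle^2\le1$. The Hessian has norm at most $1+\sqrt2$, and the chain rule proves the claim. In particular, $\|\partial g/\partial t_k\|\le\pi$.

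**Embedding.** Let $\rho_R(\xi)=(1-\sigma(\|\xi\|/R-1))\,\xi$. This map is the identity on $\|\xi\|\le R$. It satisfies $\|\rho_R(\xi)\|\le\min\{\|\xi\|,2R\}$, and its first two derivatives are bounded by $5$ and $C/R$.

Let $U\in\mathbb R^{d\times KT}$ and $V\in\mathbb R^{d\times T}$ have orthonormal columns $U_{j,i}$ and $V_j$. For $\xi,\zeta\in\mathbb R^d$, put

$$x=U^\top\rho_{11}(\xi),\qquad t=V^\top\rho_{\bar R}(\zeta),\qquad\bar R=6\sqrt{D/\gamma}\ge12\sqrt T.$$

**First family.** For $1\le i\le K$, define

$$H_i(\xi,\zeta)=\tfrac12\|\xi\|^2+\tfrac\gamma8\|\zeta\|^2+Q(x,t)-\sum_jg_j(t)x_{j,i}.$$

The last sum is at most $\|\xi\|$, so $H_i\ge\frac\gamma8\|\zeta\|^2-D$.

Let $\chi_B(z)=\int_0^z\sigma(v+B+1)\,dv$. This function equals $z$ for $z\ge-B$, is at least $-B-1$, and has slope in $[0,1]$. For $r\in\mathbb R^K$, let

$$\mathsf M(r)=\max\big\{\langle\omega,r\rangle-\tfrac12\|\omega\|^2:\ \omega\ge0,\ \|\omega\|_1\le1\big\}.$$

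This function is $1$-smooth, its gradient is the maximizer, and $\mathsf M(r)\ge\max\{0,\max_ir_i-\frac12\}$. The task types, as functions of $w=(r,\xi,\zeta)$, are

$$F_0=\frac1K\sum_{i=1}^K\chi_D(r_i)+\mathsf M(r),\qquad F_i=\chi_{3D}(-r_i)+H_i(\xi,\zeta).$$

They vanish at $w_0=0$ and are at least $-5D$.

They are also $C$-smooth. Indeed, on $\|x\|\le22$ the function $Q-\sum_jg_jx_{j,i}$ has Hessian norm at most $C$. Its $x$-gradient has norm at most $2$ by (10), and its $t$-gradient has norm at most $C\sqrt T\le C\bar R$. The chain rule gives the claim.

**Lemma A.1.** *Suppose that $t_T\le1$, $F_0\le0$, and $F_i\le0$ for all $i$ in a set $I\subseteq\{1,\dots,K\}$ with $|I|\ge K/2$. Then $w$ is not $\epsilon_0$-Pareto stationary for $F_0,\dots,F_K$.*

*Proof.* From $F_0\le0$ we get $\mathsf M(r)\le D+1$. So every $r_i<3D$, and $F_i=H_i-r_i$ near $w$. For $i\in I$ we have $r_i\ge H_i$. This gives $r_i\ge-D$ and $\|\zeta\|<\bar R$. Consequently $P=\nabla_rF_0$ satisfies

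$$P\ge0,\qquad P_i\ge1/K\ \ (i\in I),\qquad\tfrac12\le\|P\|_1\le2.$$

Suppose that weights $(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^K$ certify $\epsilon_0$-stationarity. The $r$-component gives $\|\lambda_0P-\lambda\|\le\epsilon_0$. Hence

$$\big|\lambda_0\|P\|_1-(1-\lambda_0)\big|\le\sqrt K\epsilon_0\le1/100,$$

and so $\frac14\le\lambda_0\le\frac34$. It follows that $\mathsf d(\lambda_0P)\le1/\sqrt2$. The probability vector $u=\lambda/(1-\lambda_0)$ satisfies $u\ge\lambda$. Therefore

$$\mathsf d(u)\le\frac1{\sqrt2}+\frac{c_0}{50},\qquad\Big\|\sum_iu_i\nabla H_i\Big\|\le\frac\gamma{50}. \tag{11}$$

The $\xi$-component of this gradient has norm at least $\|\xi\|-10$, so $\|\xi\|<11$. Both maps $\rho$ are thus the identity near $w$.

Projecting onto block $j$ of $U$ gives $\|x_j-g_ju+\nabla_{x_j}Q\|\le\gamma/50$. By (10), the vector $e_j=x_j-g_ju$ has norm at most $\gamma/25$. Since $\|g\|=1$, we have $\sum_jg_j\,\partial g_j/\partial t_k=0$. The component of the gradient in (11) along $V_k$ is therefore

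$$\frac\gamma4t_k+q'(t_k)-G(x_k)p'(t_k)-\sum_j\frac{\partial g_j}{\partial t_k}\langle u,e_j\rangle. \tag{12}$$

Suppose first that some $t_k\in(1,2)$, and take the largest such $k$. All later angles are $0$ or $\pi/2$. So $\partial g/\partial t_k$ is supported on $k$ and on the first later index with angle $0$. The last sum in (12) then has size at most $\sqrt2\,\pi\gamma/25<\gamma/4$. By (9), expression (12) is at most $\gamma/2-\gamma+\gamma/4=-\gamma/4$.

Otherwise, let $k$ be the first index with $t_k\le1$. Then $g_k=1$ and $\partial g/\partial t_k=0$. Hence $x_k=u+e_k$, and (11) gives

$$\mathsf d(x_k)\le1/\sqrt2+c_0/50+4c_0/25<3/4.$$

So $G(x_k)=1$, and by (9), expression (12) is at most $-3\gamma/4$.

Both cases contradict (11). $\square$

**Second family.** Assume $4\gamma T\le1/2$. For $i_2,\dots,i_T\in\{1,\dots,m\}$, let task $\tau$ be

$$\tilde F_\tau(\zeta)=\frac\gamma8\|\zeta\|^2+\sum_jq(t_j)-p(t_1)+p(0)+\sum_{j\ge2:\ i_j=\tau}\sigma\big(t_{j-1}-2t_j-\tfrac12\big).$$

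These functions vanish at $0$, and the terms before the last sum total at least $\frac\gamma8\|\zeta\|^2-\frac12$. The part depending on $t$ has a tridiagonal Hessian with bounded entries, and gradient norm at most $C\sqrt T$. So the tasks are $C$-smooth.

**Lemma A.2.** *If $t_T\le1$, then $\zeta$ is not an $(\epsilon_0,0)$-solution for the second family.*

*Proof.* Suppose it is one, with weights $u$. As no task is compromised, $\|\zeta\|<\bar R$. Set $\nu_1=\nu_{T+1}=0$, and for $2\le j\le T$ set $\nu_j=u_{i_j}\sigma'(t_{j-1}-2t_j-\frac12)\ge0$. The component along $V_j$ gives

$$|a_j+\nu_{j+1}-2\nu_j|\le\epsilon_0,\qquad a_j=\tfrac\gamma4t_j+q'(t_j)-\mathbf 1\{j=1\}\,p'(t_1).$$

Let $k<T$ be the last index with $t_k>2$, or $k=0$ if there is none. Consider $j>k$. By (9), $a_j\le-\gamma/2$ if $j=1$ or $|t_j|\ge2\gamma$. In the remaining case, $a_j\le\gamma^2/2\le\epsilon_0$.

Thus $2\nu_j\le\nu_{j+1}+2\epsilon_0$, and backward induction gives $\nu_j\le2\epsilon_0$ for all $j>k$. It follows that $a_{k+1}\ge-3\epsilon_0>-\gamma/2$. This forces $k\ge1$ and $|t_{k+1}|<2\gamma$. But then $\tilde F_{i_{k+1}}\ge1-\frac12>0$, so this task is compromised. $\square$

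**Hiding the coordinates.** Draw $U$ and $V$ independently and uniformly. Given a set of revealed columns, call a point *quiet* if every coordinate of $(x,t)$ that belongs to an unrevealed column has size less than $\beta=\min\{\gamma,1/(80K)\}$.

**Lemma A.3.** *Consider a process that reveals columns and chooses at most $n+1$ points. Suppose every choice depends only on the columns revealed earlier and on independent randomness. If $d$ is large enough in terms of $n,K,T$, then with probability at least $9/10$ every point is quiet when it is chosen.*

*Proof.* By induction over the revelations, the unrevealed columns of each matrix are conditionally a uniform frame in the orthogonal complement of its revealed columns. Each coordinate in question thus has conditional second moment at most $4\bar R^2/(d-KT)$. By Markov's inequality and a union bound, the failure probability is at most

$$\frac{4(n+1)(K+1)T\bar R^2}{\beta^2(d-KT)}.\qquad\square$$

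Fix an algorithm with budget $n$. We simulate it within this budget, answering each query by the formula that is valid near quiet points. The simulation is a process of the kind in Lemma A.3. When all its points are quiet, it agrees with the real run for as long as it lasts.

*First family.* The simulation has stages $j=1,\dots,T$. For a general algorithm, each query counts as a round. In stage $j$, let $\mathcal S$ be the set of types $i\ge1$ queried so far in this stage. The revealed columns are all those of the blocks $k<j$, including $V_k$, and the $U_{j,i}$ with $i\in\mathcal S$. When a round leaves $|\mathcal S|\ge K/4$, we reveal $V_j$ and the rest of block $j$, and the stage ends.

At the start of a round, $|\mathcal S|<K/4$. Near a quiet point, every $k\ge j$ has $\mathsf d(x_k)\ge0.95\sqrt{3/4}>4/5$ and $|t_k|<\gamma$. So $G(x_k)=q(t_k)=\vartheta_k=0$ for $k\ge j$, and $g_k=0$ for $k>j$. The resulting formula for $F_i$ involves only revealed columns and $U_{j,i}$, which we reveal when answering. The function $F_0$ involves no columns.

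If stage $T$ is not completed, a quiet output has $|t_T|<\gamma$, and Lemma A.1 applies. Completing all stages requires at least $KT/4$ distinct pairs of a stage and a type $i\ge1$ queried in it.

*Second family.* Draw $i_2,\dots,i_T$ independently and uniformly. The stages are $j=2,\dots,T$, and in stage $j$ the columns $V_1,\dots,V_{j-1}$ are revealed. Near a quiet point, $q(t_k)=0$ for $k\ge j$, and the $\sigma$-terms with index above $j$ vanish. The answer for a task $\tau\ne i_j$ thus depends only on the revealed columns and on $i_2,\dots,i_{j-1}$. A query to $i_j$ reveals $V_j$ and ends the stage.

The simulated history before stage $j$ is independent of $i_j$. So the stage is completed within $m/4$ queries with probability at most $1/4$. If $n\le m(T-1)/8$, completing all stages requires at least half of them to be this short. By Markov's inequality, this has probability at most $1/2$. Lemmas A.2 and A.3 then bound the success probability by $1/2+1/10<2/3$.

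**Scaling.** Let $L_0$ be an absolute smoothness constant for both families. Replace each task $F$ by

$$w\mapsto\frac{\epsilon^2L_0}{\epsilon_0^2L}\,F\Big(\frac{\epsilon_0L}{\epsilon L_0}\,w\Big).$$

The new tasks are $L$-smooth, the accuracy $\epsilon_0$ becomes $\epsilon$, and the same tasks are compromised. The gap is at most $\Delta$ if $5L_0D/\epsilon_0^2\le N$. This holds when $K+T\sqrt K\le c_1N$, for a suitable absolute $c_1\le1$.

We may thus take any $1\le K\le K_*=\lfloor c_1N/2\rfloor$, with $T=\lfloor c_1N/(2\sqrt K)\rfloor$. For large $N_0$, this gives $T\ge2$ and $KT=\Omega(N\sqrt K)$. A bound on the success probability for a random instance yields a fixed instance with the same bound.

**Proof of (a).** Use the first family with $K=K_*\le\delta m$. Give each type $i\ge1$ to $\lceil2\delta m/K\rceil$ tasks, and give type $0$ to the rest. At most $3\delta m$ tasks have a type $i\ge1$, so more than $\delta m$ have type $0$. An $(\epsilon,\delta)$-solution must therefore have $F_0\le0$, and $F_i\le0$ for at least $K/2$ types.

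By Lemmas A.1 and A.3, the success probability is at most $1/10$ plus the probability that the simulation completes all stages. Completion is impossible if $n<KT/4$. Since $KT=\Omega(N^{3/2})$, the first claim follows.

In an $A$-pass algorithm, each draw serves at most $A$ stages. Completion then needs at least $KT/(4A)$ draws of types $i\ge1$. The expected number of such draws is at most $3\delta n$. For $n\le KT/(24A\delta)$, Markov's inequality bounds the success probability by $1/10+1/2<2/3$.

**Proof of (b).** Use the first family with $K=\min\{m-1,K_*\}$. Take one task of each type $i\ge1$, and let the rest have type $0$. The argument above gives

$$n\ge KT/4=\Omega\big(N\sqrt{\min\{m,N\}}\big).$$

Next use the second family with $K=K_*$. Then $T=\Theta(\sqrt N)$ and $T\le2\sqrt K$, so $4\gamma T\le8c_0\le1/2$. This gives

$$n>m(T-1)/8=\Omega(m\sqrt N).$$

The first bound proves (b) when $m\le N$, and the second proves it when $m\ge N$. $\square$
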